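# The All-Sites Coverage Problem: Multi-Robot Routing on Undirected Graphs with a Joint Service Level and Relaxed Survival Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that robots search a graph along routes fixed in advance, and fail independently as they travel. Risk-Sensitive Coverage (RSC) asks for the smallest team that visits each site with a given probability. We ask for the smallest team that visits *all* sites in the same mission with probability at least $1-\delta\ge 1/2$. A union bound over $V$ sites can waste a factor of $\log V$ in team size. We show that, on undirected graphs with revisits allowed, $V$ can be replaced by the number of robots that could reach the site alive. More precisely, the problem is equivalent to RSC with miss thresholds $\delta/(1+K\zeta_j)$, where $K$ is the team size and $\zeta_j$ is the best probability with which one robot reaches site $j$. The equivalence relaxes the survival threshold $p_s$ to $p_s^{1+\varepsilon}$ and loses a factor in team size that depends only on $\varepsilon$, nearly logarithmically. We give a polynomial-time algorithm with the same guarantee. Without a survival constraint, the equivalence and the approximation hold within an absolute constant.**

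## I. Introduction

Suppose that an operator sends robots into a storm to search for victims, and that the mission fails if any site goes unsearched. The Risk-Sensitive Coverage problem of Jorgensen, Chen, Milam and Pavone [1] provides a guarantee for each site separately. Their main example has 225 sites, each to be visited with probability 0.95, which permits about eleven missed sites in an average mission. How many robots does it take to miss none?

The usual remedy is to divide the allowed failure probability $\delta$ by the number of sites. This is sometimes necessary and sometimes wasteful, because a robot that reaches one site has also reached every earlier site on its route. The appropriate correction thus appears to depend on the geometry of the graph. Moreover, the probability of missing nothing is not submodular in the set of routes: it is zero until every site lies on some route.

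Our main insight is that one correction works on every undirected graph. At site $j$, divide $\delta$ by $1+K\zeta_j$, where $K\zeta_j$ is the expected number of arrivals if the whole team were sent straight to $j$. A variance argument shows that a successful team can afford these stricter thresholds. Conversely, a team that meets them can be rerouted into so few convoys that a union bound over convoys suffices. Both directions enlarge the team by a bounded factor and may slightly relax survival.

*Related work:* The greedy algorithm of [1], which builds on the Team Surviving Orienteers problem [2], has a ratio proportional to $1/p_s$ times a solution-dependent logarithm. Its subproblem is a case of submodular orienteering, which now has a polynomial-time logarithmic approximation [3]. Improvements of this kind do not answer our question, since even an exact RSC solver loses $\Omega(\log V)$ when combined with the union bound. Probabilistic set covering with per-item guarantees is studied in [4]. For a class of chance-constrained covering programs, [5] gives bi-criteria algorithms that relax the violation probability, whereas we keep $\delta$ exact. We know of no earlier approximation guarantee for joint coverage in the model of [1].

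Our routing tools come from deterministic problems. Blum et al. [6] related exponentially discounted rewards to the excess, or regret, of a path. Friggstad and Swamy [7] gave a constant-factor algorithm for covering a metric by paths of bounded regret; see [8], [9] for recent symmetric and asymmetric bounds. Those algorithms cover each site once. We use the witness construction of [7], but must also keep groups of many different sizes together. We further borrow grouping by slack from [10], spanning tree prices from [11], and rounding on a forest from [12]. Replacing the number of constraints by the size of a solution inside a logarithm recalls the $\varepsilon$-net theorem [13], although we assume no bound on VC dimension.

*Statement of contributions.* Our results concern undirected graphs with revisits allowed, independent failures, and $\delta\le1/2$. For $\varepsilon\in(0,1]$, let $L=2+\lceil\log_2(1/\varepsilon)\rceil$. First, we show that the all-sites optimum and the corrected RSC optimum bound each other within $O(L\log L)$, when $p_s$ is relaxed to $\max\{p_s^{1+\varepsilon},e^{-\varepsilon}p_s\}$. Second, we give a polynomial-time algorithm with this guarantee, whose ratio is independent of $V$, $\delta$ and $p_s$. No relaxation is needed when $p_s=0$ or when every site leaves room for a small detour. Third, for moderate risks and sites with such room, we prove a coupon-collector law. If $\tau$ feasible routes are needed to cover the sites without failures, the smallest team has size $\Theta(\tau\log(\tau/\delta))$.

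*Organization.* Section II collects tools, and Section III defines the problem and gives examples. Section IV develops the algorithm and its guarantees. Section V treats moderate risks, and Section VI concludes.

## II. Background

Logarithms are natural unless marked otherwise. Constants in $O(\cdot)$ are absolute unless subscripted.

### A. Risk as length

Let $\mathcal G$ be a connected undirected graph on $V$ nodes, with start $v_s$, terminal $v_t$ and edge survival probabilities $\omega(e)\in(0,1]$. Every traversal by every robot is an independent trial. Let $d$ be the shortest-path distance for the lengths $-\log\omega(e)$. The *depth* of node $j$ is $D_j=d(v_s,j)$, and $\zeta_j=e^{-D_j}$.

Unlike [1], we allow nodes to be revisited. A *route* can then be taken to be any sequence of nodes from $v_s$ to $v_t$, with lengths measured by $d$. Let $t_\rho(j)$ be the length of route $\rho$ up to the first occurrence of $j$, or $\infty$ if there is none. Robots have independent exponential lifetimes of mean one, and a robot on $\rho$ visits $j$ if its lifetime is at least $t_\rho(j)$. A plan $\rho_1,\dots,\rho_K$ therefore misses $j$ with probability
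$$q_j=\exp\Big(-\sum_k h(t_{\rho_k}(j))\Big),\qquad h(t):=-\log(1-e^{-t}).$$

**Lemma 1 (Properties of $h$):** The function $h$ is decreasing, and for $t,a>0$ and $s\ge0$:

(a) $h(t)\ge e^{-t}$, $\;h(t+s)\le e^{-s}h(t)$, and $\int_0^\infty h=\pi^2/6$;

(b) $h(t+R)\ge h(t)/8$ if $0\le R\le\min\{t,1\}$;

(c) $\int_0^a h\le a(h(a)+1)$;

(d) $\max\{1,(\log 2)/h(t)\}\ge e^t/2$.

*Proof:* Part (a) follows from $h(t)=\sum_{n\ge1}e^{-nt}/n$. For (b) with $t\ge1$, compare $h(t)\le e^{-t}/(1-1/e)$ with $h(t+R)\ge e^{-t-1}$. For $t\le1$, use $h(t)=h(2t)+\log(1+e^{-t})\le(1+e^2\log2)h(2t)$. For (c), concavity of $1-e^{-t}$ gives $h(t)\le h(a)+\log(a/t)$ on $(0,a]$. Part (d) is trivial if $e^{-t}\ge1/2$. Otherwise convexity gives $h(t)\le(2\log2)e^{-t}$. ∎

### B. Regret and witnesses

The *regret* of moving from $u$ to $v$ is $r(u,v)=D_u+d(u,v)-D_v$. It obeys the triangle inequality, and
$$\max\{0,\,2(D_u-D_v)\}\le r(u,v)\le2d(u,v).$$
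A *run* $P$ is a sequence of nodes of positive depth, and $r(P)$ is the sum of the regrets of its moves. A robot assigned to $P$ follows the route $v_s,P,v_t$. If alive, it reaches each occurrence of a node $j$ on $P$ by time $D_j+r(P)$. Deleting nodes never increases regret, and the regret of a closed tour equals its length. Given weights on runs, the *coverage* of a node is the total weight of the runs containing it.

The next lemma is the construction of [7, Section 3], which we repeat in the form we need.

**Lemma 2 (Witnesses [7]):** Suppose that runs of distinct nodes of $U$, with weights $x_P$, give each node of $U$ coverage at least $b$. Let $\bar r=\sum_Px_Pr(P)$. In polynomial time one can find:

- a partition of $U$ into clusters, each with a closed tour and a designated *witness*, where the tours have total length at most $12\bar r/b$;
- a subsequence of each run, consisting of witnesses of strictly increasing depth, such that every witness retains coverage at least $b/2$.

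*Proof:* Cut each run wherever all earlier nodes are strictly shallower than all later nodes, and call the pieces blocks. The blocks of $P$ have total length at most $\frac32r(P)$ ([6]; see [7, Lemma 2.4]).

Call a nonempty $S\subseteq U$ *active* if, for every $v\in S$, the runs whose block containing $v$ lies in $S$ have weight less than $b/2$. Nonempty subsets of active sets are active, and $U$ is not active. Weighting the block edges of each run $P$ by $2x_P/b$ puts weight at least one across every active set, at total cost at most $3\bar r/b$. For a family closed under nonempty subsets, the algorithm of [14] finds a forest with no active component and with cost at most twice that of any such fractional solution.

Take its components as clusters, and double its trees to obtain the tours. In each cluster, choose as witness a node showing that the cluster is not active. Keep a witness on a run only if its block lies in its cluster. Each block keeps at most one node, so depths strictly increase. ∎

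## III. Problem Statement

### A. The All-Sites Coverage problem

We are given a nonempty set of nodes called *sites*, a survival threshold $p_s\in[0,1)$, and $\delta\in(0,1/2]$. Sites have positive depth, since nodes of depth zero can be visited without risk. Put $B=-\log p_s\in(0,\infty]$. A route is *feasible* if its length is at most $B$. The *slack* of site $j$ is
$$\sigma_j=B-D_j-d(j,v_t).$$
We assume $\sigma_j\ge0$, as otherwise no solution exists. Every feasible route containing $j$ has $t_\rho(j)\le D_j+\sigma_j$.

> **All-Sites Coverage problem:** Find the least number $K_{\rm all}(p_s)$ of robots on feasible routes such that, with probability at least $1-\delta$, no site is missed.

We compare it with a problem that has only per-site constraints.

> **Corrected RSC problem:** Find the least $K=K_{\rm cor}(p_s)$ for which $K$ robots on feasible routes achieve $q_j\le\delta/(1+K\zeta_j)$ at every site $j$.

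### B. Examples

Take $\delta=1/2$. The first three examples rule out simpler corrections.

*No correction.* Take a star with center $v_s=v_t$, $n$ leaves as sites, edge weights $1/2$ and $p_s=1/8$. A feasible route contains at most one leaf, and $n$ robots achieve $q_j\le\delta$. If $m_j$ robots go to leaf $j$, joint success requires $\sum_j2^{-m_j}\le\log2$. By convexity, $K_{\rm all}\ge n\log_2n$.

*Dividing by the number of sites.* Place $n$ sites along a line, with $1/2\le\zeta_j\le3/4$ and $p_s=0$. Then $K_{\rm all}=1$, but $q_j\le\delta/n$ requires at least $\log_4(2n)$ robots.

*Dividing by the team size.* For one site with small $\zeta$ and $p_s=0$, we have $K_{\rm all}=\Theta(1/\zeta)$. Requiring $q\le\delta/K$ takes $\Omega(\zeta^{-1}\log\zeta^{-1})$ robots.

*Abstract set systems.* The equivalence fails if robots cannot be rerouted. Take a catalogue of $n$ routes, on each of which a robot visits everything or nothing with equal probability. Create a site for every set of $m=\lceil\log_2(2n+2)\rceil$ routes, lying on exactly those routes. One robot per route meets the corrected thresholds. With at most $\frac n4\log_2n$ robots, however, at least half the routes each fail with probability at least $n^{-1/2}$, independently. With probability tending to one, $m$ routes fail and a site is missed.

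## IV. Algorithm

We first extract a fractional certificate from a solution to either problem (Section IV-A). We then show that, whenever a certificate exists, the sites can be covered by few convoys (Sections IV-B and IV-C). The resulting plan meets the coverage constraints of both problems.

### A. From joint coverage to per-site thresholds

Put $\Lambda_j=\log\big((1+K\zeta_j)/\delta\big)$. A *$K$-certificate of mass $M$* is a nonnegative weighting of finitely many feasible routes, with total weight $M$, such that every site $j$ satisfies
$$\sum_{\rho\ni j}x_\rho\ge1,\qquad\sum_\rho x_\rho\,h(t_\rho(j))\ge\Lambda_j.\tag{1}$$

**Lemma 3 (Certificates):** If a plan with $K$ robots is feasible for either problem, then for every $K'\le2K$ there is a $K'$-certificate of mass $O(K)$.

*Proof:* Doubling $K$ at most doubles $\Lambda_j$, so it suffices to treat $K'=K$. A corrected RSC plan is itself a certificate. Consider then an all-sites plan $\rho_1,\dots,\rho_K$, for which $q_j\le\delta$ at every site.

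Call $j$ *weak* if $q_j>(1+K\zeta_j)^{-1/4}$. Weight 5 on each robot's route satisfies (1) at every site that is not weak. At weak sites it satisfies the first inequality and contributes at least $\log(1/\delta)$ to the second. It remains to supply $\log(1+K\zeta_j)$ at each weak site.

For an integer $i\ge0$, let $S_i$ be the set of weak sites with $i\le D_j<i+1$, and let $N_i=Ke^{-i}$. If $S_i$ is nonempty, then $q_j\le1/2$ forces $N_i>15$. For each robot $k$ and integer $\ell\ge0$, the sites of $S_i$ with $t_{\rho_k}(j)\in[i+\ell,i+\ell+1)$ form, in order of visit, a run that we call a *piece*. The route of a piece is a shortcut of $\rho_k$, so it is feasible. It reaches its sites by time $i+2$. Every site of $S_i$ lies on a piece.

Let $y\ge0$ be any weighting of $S_i$ that gives each piece weight at most one. Let $Y$ be the random weight of the missed sites of $S_i$, and let $Y_k$ be the same quantity with robot $k$ removed. If $T_k$ is the lifetime of that robot, then
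$$0\le Y_k-Y\le(T_k-i+1)\,\mathbb I\{T_k\ge i\}.$$
The right side has second moment $5e^{-i}$. The Efron–Stein inequality [15, Theorem 3.1] gives
$$\operatorname{Var}Y\le\sum_k\mathbb E(Y-Y_k)^2\le5N_i.$$
Since $\mathbb P\{Y=0\}\ge1/2$, we also have $\operatorname{Var}Y\ge(\mathbb EY)^2/2$. Weakness gives $\mathbb EY\ge y(S_i)(1+N_i)^{-1/4}$. Hence
$$y(S_i)\le\sqrt{10N_i}\,(1+N_i)^{1/4}\le4N_i^{3/4}.$$

By linear programming duality, some weighting of the pieces with mass at most $4N_i^{3/4}$ gives each site of $S_i$ coverage at least one. Multiply it by $e^{i+2}\log(1+N_i)$. By Lemma 1(a), it now supplies at least $\log(1+N_i)\ge\log(1+K\zeta_j)$ at each $j\in S_i$. The total added mass is at most
$$4e^2K\sum_{i:\,N_i>15}N_i^{-1/4}\log(1+N_i)=O(K),$$
because the $N_i$ form a geometric sequence. ∎

### B. Slack classes and sites near the start

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon\min\{B,1\}$. Assign site $j$ to *class* $R$, where $R$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ not exceeding $\max\{\sigma_j,\eta\}$. Every nonempty class has $\eta/2<R\le\min\{B,1\}$, so there are at most $L$ classes. They have two properties.

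- **(S1)** If $R<1$, every site of the class has $\sigma_j<2R$.
- **(S2)** A run within the class, with regret at most $R$ and last site $j$, has a route of length at most $B-\sigma_j+R\le B+\eta$. The length is at most $B$ if $\sigma_j\ge\eta$.

Fix $K$ and a class $R$. Call its sites *inner* if $D_j\le R$ and *outer* otherwise. Empty groups are skipped. Inner sites need separate treatment because $h$ is unbounded near zero.

Let $W$ be the length of a minimum spanning tree, under $d$, on $v_s$ and the inner sites. Put $w=\min\{W,R\}$ and $\Lambda=\log((1+K)/\delta)$. Listing the inner sites in depth-first order gives a run of length at most $2W$. Cut it greedily into
$$n\le1+4W/R\le5W/w$$
*segments* of length at most $R/2$. Each has regret at most $R$, and a robot assigned to it finishes it by time $3w$. The *inner plan* assigns $\lceil\Lambda/h(3w)\rceil$ robots to each segment. A given segment is then left unfinished with probability at most $\delta/(1+K)$.

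**Lemma 4 (Inner sites):** If a $K$-certificate of mass $M$ exists, the inner plan uses $O(M)$ robots.

*Proof:* Root the tree at $v_s$ and, as in [11], let $\mu_j$ be the length of the parent edge of $j$. Let $A$ be the set of inner sites that a route reaches by time $t$. After the parent edges of $A$ are deleted, the route, shortcut to $v_s$ and $A$, reconnects the tree at cost at most $t$. Minimality gives $\mu(A)\le t$. Ordering sites by arrival time, we obtain
$$\sum_j\mu_jh(t_\rho(j))\le\int_0^{a_\rho}h,$$
where $a_\rho$ is the $\mu$-weight of the inner sites on $\rho$.

Suppose first that $R<1$ or $W\le1$. Every feasible route then has $a_\rho\le3w$, because $a_\rho\le W$ always and $a_\rho\le3R$ under (S1). By Lemma 1(c) and $h(3w)\ge e^{-3}$, the integral is at most $64w\,h(3w)$. In the remaining case, $R=1<W$, the same bound follows from $w=1$ and Lemma 1(a).

Inner sites have $\zeta_j\ge1/e$, so concavity gives $\Lambda_j\ge\Lambda/e$. Summing the second inequality of (1) with weights $\mu_j$ yields $W\Lambda/e\le64Mw\,h(3w)$. Thus $n\Lambda/h(3w)=O(M)$.

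Rounding up adds at most $n$ robots. In the first case, the first inequality of (1) gives $W\le3wM$, so $n\le15M$. In the remaining case $\Lambda/h(3w)\ge1$, so rounding at most doubles the team. ∎

### C. Forming convoys for the outer sites

Define
$$\beta(D)=\max\Big\{1,\ \frac{\log((1+Ke^{-D})/\delta)}{h(D)}\Big\},\qquad\beta_j=\beta(D_j).$$
The function $\beta$ is nondecreasing. Indeed, with $\zeta=e^{-D}$, the numerator divided by $\zeta$ decreases in $\zeta$, while the denominator divided by $\zeta$ increases in $\zeta$.

Consider the following program over runs $P$ of distinct outer sites with $r(P)\le R$:
$$\text{minimize }\sum_Px_P\quad\text{subject to}\quad\sum_{P\ni j}x_P\ge\beta_j\ \text{ for all outer }j,\quad x\ge0.\tag{2}$$

**Lemma 5 (Linear program):** In polynomial time one can find a solution of (2) whose value is $O(M)$ whenever a $K$-certificate of mass $M$ exists.

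*Proof:* For a route $\rho$ of the certificate and an integer $\ell\ge0$, let $P_\ell$ list in order the outer sites with $t_\rho(j)-D_j\in[\ell R,(\ell+1)R)$. This difference is the regret accumulated up to $j$, so $r(P_\ell)\le R$.

If $R<1$, only $P_0$ and $P_1$ can be nonempty, by (S1). Give each weight $x_\rho$. Since $h(t_\rho(j))\le h(D_j)$, the inequalities (1) give coverage at least $\beta_j$.

If $R=1$, give $P_\ell$ weight $e^{-\ell}x_\rho$. By Lemma 1(a), the coverage of $j$ is at least $\Lambda_j/h(D_j)$. This equals $\beta_j$, since $h(D_j)<h(1)<\log2$. In both cases the optimum of (2) is at most $2M$.

We approximate this optimum as in [7, Lemma 3.1]. The dual constraints are $y(P)\le1$. For each last site $u$, maximizing $y(P)$ is an orienteering problem from $v_s$ to $u$ with budget $D_u+R$, which has a polynomial-time $\alpha$-approximation with $\alpha=O(1)$ [16]. Run the ellipsoid method on the dual with target value $z$. If the oracle accepts some $y$, then $y/\alpha$ is feasible and the optimum is at least $z/\alpha$. Otherwise the polynomially many runs generated support a primal solution of value at most $z$. Trying $z=1,2,4,\dots$ gives a constant-factor solution. ∎

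High coverage alone is not enough, as the last example of Section III-B shows. We need the same robots to stay together over many sites. Deeper sites need larger groups, and we cannot afford a fresh team for each group size. The next lemma finds such groups without changing the flow between different depth ranges.

**Lemma 6 (Heavy matchings):** Let a forest have edge weights $f\ge0$, with total weight $1-\Delta(u)\le1$ at each vertex $u$. Let $\Delta=\sum_u\Delta(u)$. The edges of weight at least $1/4$ contain a matching that leaves at most $2\Delta$ vertices unmatched.

*Proof:* Call these edges heavy and the others light. For each component $C$ of the heavy edges, including single vertices, let $m_C$ be the number of vertices missed by a maximum matching of $C$. Call $C$ *bad* if $m_C\ge1$, and let $g$ be the number of bad components. A fractional matching in a tree has weight at most the maximum matching size. Hence
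$$m_C\le\Delta(C)+\sum_{e\text{ leaving }C}f(e).\tag{3}$$

For a bad $C$ and an edge $e$ leaving it, which is necessarily light, let $A_e$ be the subtree on the far side of $e$. There are two types of pairs $(C,e)$.

In the first type, $A_e$ contains a bad component. Contract all heavy components, and in each tree take the minimal subtree joining the bad ones. Pairs of the first type are the incidences of bad vertices in these subtrees. All other vertices there have degree at least two, so there are at most $2g$ such pairs. Together they contribute at most $g/2$ to (3).

In the second type, $A_e$ contains no bad component. It then has a perfect matching, so its two color classes have equal size. Subtracting the total incident weights of the two classes gives $f(e)\le\Delta(A_e)$. These sets $A_e$ are distinct components of the forest left after deleting the bad components. They are therefore disjoint from each other and from the bad components.

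Summing (3) over bad $C$ gives $\sum m_C\le\Delta+g/2\le\Delta+\frac12\sum m_C$. ∎

For $b\in\{1,8,8^2,\dots\}$, define the *layer* $U_b=\{j\text{ outer}:b\le\beta_j<8b\}$.

**Lemma 7 (Convoy rounding):** From a solution of (2) with value $M$, one can construct in polynomial time runs of outer sites for $O(M)$ robots, each with regret at most $R$, that have the following property. Each layer $U_b$ is covered by $O(M/b)$ runs within $U_b$, called *segments*, and each segment is a contiguous part of the runs of $b$ robots.

*Proof:* Treat the layers $b=8^i$ with even $i$ and with odd $i$ separately, deleting the other sites from the runs. This at most doubles the team.

If $u\in U_b$ and $v\in U_{b'}$ with $b'\ge64b$, then Lemma 1(b) gives $\beta_v>8\beta_u\ge\beta(D_u+R)$. Thus $D_v>D_u+R$ and $r(v,u)>R$. Each run therefore meets the retained layers in increasing order, with at most one contiguous stretch in each. Let $r_b$ be the weighted regret of the stretches in $U_b$. Then $\sum_br_b\le MR$.

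*Step 1: An acyclic flow.* Apply Lemma 2 to the stretches in each layer, and multiply all weights by 8. Each witness in $U_b$ now has coverage at least $4b$. Make it exactly $4b$ by deleting the witness from surplus runs, splitting a run's weight if necessary. Depth strictly increases along every run. We obtain an acyclic flow on the witnesses, with value at most $8M$ and total regret at most $8MR$.

*Step 2: Few chains.* Fix a layer $U_b$. Form a bipartite graph with an out-copy and an in-copy of each of its witnesses. Weight its edges by the flow on arcs within the layer, divided by $4b$.

While the support contains a cycle, alternately raise and lower the weights around it until an edge vanishes, choosing the direction that does not increase regret. This preserves each witness's inflow and outflow, and leaves a forest.

At most $8M$ units enter the layer, and the same amount leaves it or ends in it. In the notation of Lemma 6, $\Delta\le16M/(4b)=4M/b$. The heavy matching links the witnesses into disjoint directed paths, which we call *chains*. Each chain, including a single vertex, has exactly two unmatched copies. There are therefore at most $4M/b$ chains, and every chain arc carries flow at least $b$.

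*Step 3: Whole robots.* Represent each witness $u$ by a zero-cost arc $u^-\to u^+$, and attach a source and a sink at zero cost. For each chain $u_1,\dots,u_m$ in $U_b$, move $b$ units of flow from the path $u_1^-,\dots,u_m^+$ to a new arc $u_1^-\to u_m^+$ of the same regret. Require this arc to carry exactly $b$ units.

The network is acyclic. By integrality of minimum-cost flows, it has an integral flow meeting these requirements, with value at most $\lceil8M\rceil$ and regret at most $8MR$. Decompose this flow into unit paths, one per robot. Let each robot's run be the concatenation of the chains whose new arcs it uses. Each chain in $U_b$ is then followed by $b$ distinct robots.

At each witness, splice in its cluster tour. This adds regret at most $\sum_bb\cdot12r_b/b\le12MR$. The expanded chains cover all retained sites, and the robots' total regret is at most $20MR$.

*Step 4: Bounded regret.* Cut each expanded chain greedily into segments of regret at most $R/2$. A chain of regret $r$ needs at most $2r/R$ cuts. The expanded chains in $U_b$ have total regret at most $20MR/b$, so they yield at most $44M/b$ segments.

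Finally, scan each robot's run. Whenever it would begin a segment with accumulated regret above $R/2$, hand that segment and the remainder to a new robot sent directly from $v_s$. Each handover uses up more than $R/2$ of the original regret, so at most $40M$ robots are added. Every run now has regret at most $R$, and no segment has been split. Since $M\ge1$, the team has size $O(M)$. ∎

### D. Algorithm

By Lemmas 3–5, there is an absolute constant $C_0$ for which the test in line 4 below succeeds whenever $K^*\le K\le2K^*$, where
$$K^*=\min\{K_{\rm all}(p_s),K_{\rm cor}(p_s)\}.$$
The integer $\gamma=O(\log L)$ is specified in the proof of Theorem 1.

**procedure** `ConvoyCover`$(\mathcal G,p_s,\delta,\varepsilon)$

1. Compute depths, slacks and classes. Set $K\leftarrow1$.
2. For each class, build the inner plan.
3. For each class, solve (2) approximately using Lemma 5.
4. Test whether every inner team size and every computed value of (2) is at most $C_0K$. If not, double $K$ and return to line 2.
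5. For each class, apply Lemma 7 and take 64 copies of the result as its *outer plan*.
6. Return $\gamma$ copies of all inner and outer plans.

### E. Approximation Guarantees

**Theorem 1 (Bi-criteria approximation):** Consider an undirected instance with revisits allowed, independent failures and $\delta\le1/2$. Let $\varepsilon\in(0,1]$ and $L=2+\lceil\log_2(1/\varepsilon)\rceil$. Then `ConvoyCover` returns a plan with
$$\hat K\le O(L\log L)\cdot\min\{K_{\rm all}(p_s),K_{\rm cor}(p_s)\}$$
robots such that:

(i) with probability at least $1-\delta$, no site is missed;

(ii) each site $j$ is missed with probability at most $\delta/(1+\hat K\zeta_j)$;

(iii) each robot survives with probability at least $p_s'=\max\{p_s^{1+\varepsilon},e^{-\varepsilon}p_s\}$.

If every site has $\sigma_j\ge\varepsilon\min\{B,1\}$, each robot survives with probability at least $p_s$.

*Proof:* The survival claims are (S2), since $p_s'=e^{-B-\eta}$. The search stops at some $K<2K^*$. The rest of the proof uses only that the test in line 4 succeeded.

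Consider one copy of the inner and outer plans of a class, which together have $O(K)$ robots. Let $\phi_S$ be the probability that none of the robots assigned to segment $S$ finishes it. There are $O(K)$ inner segments, each with $\phi_S\le\delta/(1+K)$. Their values $\phi_S^2$ therefore sum to $O(\delta^2)$.

Now let $j$ occur on an outer segment in $U_b$. The segment's $64b$ robots are due at that occurrence by time $D_j+R$. By Lemma 1(b) and $8b>\beta_j$, all of them fail before reaching it with probability at most
$$e^{-64b\,h(D_j+R)}\le e^{-8b\,h(D_j)}\le e^{-\Lambda_j}=\frac{\delta}{1+K\zeta_j}.\tag{4}$$
Lemma 1(d) and $\delta\le1/2$ give $8b>\beta_j\ge1/(2\zeta_j)$. Applying (4) at the end of the segment yields $\phi_S\le\delta/(1+K/(16b))$. Consequently,
$$\sum_{S\text{ outer}}\phi_S^2\le\delta^2\sum_{b=1,8,\dots}\frac{O(K/b)}{(1+K/(16b))^2}=O(\delta^2),$$
as the terms decay geometrically on both sides of $b=K$.

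Thus, for an absolute constant $C_1\ge1$, each class has at most $C_1K$ robots and $\sum_S\phi_S^2\le C_1\delta^2$. Every $\phi_S$ is at most $1/2$. Choose the least integer $\gamma\ge2$ with $2^{\gamma-2}\ge C_1L\gamma$. Then $\gamma=O(\log L)$ and $\hat K\le C_1L\gamma K$, which is the claimed size.

If a site is missed, some segment is unfinished in all $\gamma$ independent copies. This has probability at most
$$\sum_S\phi_S^\gamma\le2^{2-\gamma}C_1L\delta^2\le\delta,$$
proving (i). One copy misses any given site $j$ with probability at most $\delta/(1+K\zeta_j)\le1/2$. Since $\hat K\le2^{\gamma-1}K$,
$$q_j\le\frac{2^{1-\gamma}\delta}{1+K\zeta_j}\le\frac{\delta}{1+\hat K\zeta_j},$$
proving (ii). ∎

The output meets both kinds of coverage constraint, so the equivalence follows at once.

**Corollary 1 (Equivalence):** Under the assumptions of Theorem 1,
$$K_{\rm all}(p_s')\le O(L\log L)\,K_{\rm cor}(p_s),\qquad K_{\rm cor}(p_s')\le O(L\log L)\,K_{\rm all}(p_s).$$
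In particular, $K_{\rm all}(0)=\Theta(K_{\rm cor}(0))$, and for $p_s=0$ the algorithm with $\varepsilon=1$ is a constant-factor approximation.

The corollary compares optimal team sizes. An arbitrary plan meeting the corrected thresholds need not succeed jointly without rerouting.

### F. Complexity

We count real arithmetic, including logarithms and exponentials, at unit cost. Sending a separate group straight to each site shows that
$$K^*\le V\left\lceil\frac{\log(V/\delta)}{\min_j\zeta_j}\right\rceil.$$
The number of doublings is therefore polynomial in the input size. There are at most $V$ nonempty classes and at most $V$ nonempty layers. For the ellipsoid method, the demands $\beta_j\ge1$ can be rounded up to integers, losing at most a factor of two.

The remaining steps are spanning tree, matching and flow computations on graphs of polynomial size. The team may be exponentially large, but flow decomposition produces polynomially many distinct routes. We output these with binary multiplicities, so the running time is polynomial.

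## V. Application to Moderate Risks

When risks are bounded away from zero and one, the optimum has a closed form up to constants. Let $\tau$ be the least number of feasible routes that together contain all sites.

**Corollary 2 (Coupon-collector law):** Fix $a\in(0,1/2]$. In the setting of Theorem 1, suppose that $p_s\ge a$ and that every site has $\zeta_j\le1-a$ and $\sigma_j\ge a$. Then, with no relaxation of survival,
$$K_{\rm all}(p_s)=\Theta_a\big(\tau\log(\tau/\delta)\big),$$
whereas the RSC optimum with all visit thresholds equal to $1-\delta$ is $\Theta_a(\tau\log(1/\delta))$.

*Proof:* A robot completes a feasible route with probability at least $a$. For the upper bounds, place $\lceil a^{-1}\log(\tau/\delta)\rceil$ or $\lceil a^{-1}\log(1/\delta)\rceil$ robots, respectively, on each of the $\tau$ routes.

For the lower bound, put $K=K_{\rm all}(p_s)\ge\tau$ and take the certificate of Lemma 3. We have $h(t_\rho(j))\le\log(1/a)$. Since $\zeta_j\ge p_s\ge a$, we also have $\Lambda_j\ge a\log(K/\delta)$. Rescaling the certificate gives a fractional cover of the sites by feasible routes, with mass $O_a(K/\log(K/\delta))$.

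Each route has regret at most $B\le\log(1/a)$. As in Lemma 5, it splits into $O_a(1)$ runs of regret at most $a$. By [7, Theorem 3.2], a fractional cover of mass $M$ by such runs can be rounded to $O(M)$ runs with the same regret bound. Their routes are feasible because $\sigma_j\ge a$. Hence $\tau=O_a(K/\log(K/\delta))$, and $K\ge\tau$ gives the claim.

For RSC, every site lies on $\Omega_a(\log(1/\delta))$ routes of the plan, and the same rounding applies. ∎

In this regime, missing nothing costs a factor of $\Theta_a(1+\log\tau/\log(1/\delta))$ over per-site guarantees, however many sites there are.

## VI. Conclusion

We asked how large a team must be to visit every site in a single mission. On undirected graphs with revisits, the answer is the RSC optimum with miss thresholds $\delta/(1+K\zeta_j)$, up to a slight relaxation of survival and a factor depending only on that relaxation. The same guarantee is attained in polynomial time. The constants are large, and we have neither optimized them nor tested the algorithm numerically.

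Three questions remain. The first is whether the equivalence holds within a constant with exact survival on all instances. A constant-factor *algorithm* in that setting would also apply to distance-constrained vehicle routing [7], [10], because $K_{\rm all}=\tau$ when $VB\le\delta$. The second is whether the result extends to directed graphs, where our spanning tree and cluster tour arguments are unavailable. The third is which correction is right when robots in the same storm fail together.
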